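# Minimax Policy Learning for Short-Term and Long-Term Rewards over Any Policy Class under Positivity Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2024) derived efficiency bounds for the short-term and long-term rewards of a fixed policy, estimators attaining them asymptotically, and an $O_{\mathbb P}(n^{-1/2})$ regret bound for smooth parametric classes. We give finite-sample results for every policy class, assuming positivity but neither uniform overlap nor finite variance. We first define a truncated efficiency bound and show that its packing numbers bound the regret of every learning rule from below. Next, we construct a doubly robust estimator that clips the efficient score at several levels. For each class, design and sample size, the two bounds determine the minimax regret up to a factor of order $\log n$. The factor falls to $\log\log|\Pi|$ for a finite class $\Pi$, with a similar reduction for VC classes. Finally, we show that this factor is nearly unavoidable: two classes can have comparable efficiency bounds for all pairs of policies while their minimax regrets differ by a factor of order $\log\log|\Pi|/\log\log\log|\Pi|$.

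## 1. Introduction

A retailer that sets discounts cares about next week's purchases and next year's retention. A physician cares about early relief and survival. In both cases the early outcome is recorded for everyone, and the late one only for those who remain under observation. People who respond badly tend to leave, so the chance of observing the late outcome can be very small in part of the population.

Wu et al. (2024) formalized policy learning in this setting. They gave efficiency bounds for the two rewards (their Theorem 6.1) and asymptotically efficient estimators for a fixed policy (Theorem 6.4). They also gave root-$n$ regret for policies that are smooth and convex in a parameter (Proposition 6.5).

These results do not say how small the regret can be for a given class and study design. They also give no guarantee when follow-up is so rare that the efficiency bound is infinite, a case their identification assumptions allow. This paper addresses both questions through an explicit sequence $\delta_0,\delta_1,\dots$ computed from the efficient score. Around any law at which the policies tie, we prove
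$$\tfrac1{400}\max_k\delta_k\ \le\ \text{minimax regret}\ \le\ 16\sum_k\delta_k .$$

Our contributions are the following.

- We prove a finite-sample efficiency bound that applies to every learning rule and policy class (Theorem 6.1).
- We construct an estimator that is accurate uniformly over the class and nearly attains this bound (Theorems 6.2 and 6.3). This also gives the global minimax regret for bounded outcomes, design by design (Proposition 6.4).
- We give a fully data-driven version for VC classes that needs no lower bound on the follow-up probability and remains asymptotically efficient (Proposition 6.5).
- We show that pairwise efficiency bounds, known up to constants, cannot determine the minimax regret much more precisely (Theorem 6.6).

## 2. Related Work

**Efficient evaluation.** Kallus and Mao (2020) derived the efficient influence function for treatment effects with surrogates and missing outcomes. Mou et al. (2022) gave finite-sample lower bounds for a single linear functional. Dang et al. (2023) studied distribution-specific optimality for a scalar mean using clipped perturbations of the density. Our lower bound applies a related perturbation to the efficient score.

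**Regret bounds.** Kitagawa and Tetenov (2018) and Athey and Wager (2021) obtained the rate $\sqrt{V/n}$ for VC dimension $V$ under uniform overlap. Their lower bounds select a hard class or a hard covariate law. Jin et al. (2025) removed uniform overlap by pessimism, with lower bounds that are again worst-case. Luedtke and Chambaz (2020) obtained faster rates at a fixed law. The last two guarantees can be smaller than a minimax bound at favorable laws, and complement ours.

Hirano and Porter (2009) and Fang et al. (2026) developed asymptotic efficiency theory for treatment rules. Maiti et al. (2026) proved Gaussian-width lower bounds for non-adaptive designs in linear Gaussian bandits. We know of no earlier finite-sample characterization of regret for each policy class and design under positivity alone.

**Techniques.** Truncation within a chaining argument is classical (Ossiander, 1987). Bartl and Mendelson (2025) built a uniform mean estimator by estimating each link of a chain robustly, given a proxy for the $L_2$ metric. Our estimator follows that idea, with distances that change along the chain so that no variance is needed. These distances are a variant of the $K$-function of Klass (1980). The lower bound uses local packing as in Yang and Barron (1999) and policy-indexed alternatives as in Massart and Nédélec (2006).

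## 3. Problem Formulation

### 3.1. Notation and Setup

We observe independent copies of $Z=(X,A,S,R,RY)$. Here $X$ is a feature vector, $A\in\{0,1\}$ is the treatment, and $S=S(A)$ and $Y=Y(A)$ are the short-term and long-term outcomes. The indicator $R$ equals one when $Y$ is observed. Write
$$e_a(x)=P(A=a\mid X=x),\qquad r(a,x,s)=P(R=1\mid A=a,X=x,S=s).$$
Sample averages are denoted by $\mathbb P_n$, and $[x]_c$ is $x$ clipped to $[-c,c]$.

### 3.2. Formulation

Let $\Pi$ be any nonempty class of measurable policies $\pi:\mathcal X\to\{0,1\}$. Fix a balance factor $\lambda>0$ and put
$$\tau(x)=\mathbb E[S(1)-S(0)+\lambda\{Y(1)-Y(0)\}\mid X=x].$$
The balanced reward relative to treating no one, and the regret, are
$$U(\pi)=\mathbb E[\pi(X)\tau(X)],\qquad \operatorname{Reg}(\pi)=\sup_{\pi'\in\Pi}U(\pi')-U(\pi).$$
Let $\Pi^*$ be the set of maximizers of $U$. A learning rule $\hat\pi$ takes values in $\Pi$ and may be randomized. Our upper bounds also cover $[0,1]$-valued policies: append an independent uniform variable $W$ to $X$ and use $1\{W\le\pi(X)\}$.

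## 4. Minimax Regret and Challenges

### 4.1. Minimax Regret

Let $\mathcal N(P)$ be the set of laws $Q$ that have the same functions $e_a$ and $r$ as $P$ and satisfy $1/2\le dQ/dP\le2$. Define
$$\mathfrak M_n(P,\Pi)=\inf_{\hat\pi}\sup_{Q\in\mathcal N(P)}\mathbb E_Q\operatorname{Reg}_Q(\hat\pi).$$
We call $P$ *neutral* if $\tau=0$, in which case $\Pi^*=\Pi$. A neutral law specifies a covariate distribution, a design and outcome noise, all arbitrary. Its neighborhood contains treatment effects of either sign.

### 4.2. Challenges

- Inverse probability weights can have infinite variance. The appropriate amount of clipping depends on how many policies are being compared, and this number changes with the resolution.
- A lower bound for a given $P$ and $\Pi$ cannot move the covariates onto a shattered set or alter the design.

## 5. Identifiability

**Assumption 5.1.** For $a=0,1$:

(a) $(S(a),Y(a))\perp A\mid X$ and $e_a(X)>0$;

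(b) $R\perp Y\mid X,A,S$ and $r>0$;

(c) $\mathbb E|S(a)|+\mathbb E|Y(a)|<\infty$.

Parts (a) and (b) are the identification assumptions of Wu et al. We impose Assumption 5.1 throughout. Define
$$\tilde m_a(X,S)=\mathbb E[Y\mid X,S,A=a,R=1],\qquad q_a(X)=\mathbb E[S+\lambda\tilde m_a(X,S)\mid X,A=a].$$
As in Kallus and Mao (2020), the second regression does not condition on $R=1$. This differs from Table 2 of Wu et al., and the difference matters when $r$ depends on $S$. The efficient score is
$$D=(q_1-q_0)+\frac{2A-1}{e_A}(S+\lambda\tilde m_A-q_A)+\lambda\frac{(2A-1)R}{e_A\,r}(Y-\tilde m_A).\tag{1}$$
Let $\hat D$ be (1) with fixed working versions of the nuisance functions, chosen so that its three summands are integrable.

**Lemma 5.2 (Identification and Bias).** *We have $\mathbb E|D|<\infty$ and $U(\pi)=\mathbb E[\pi D]$. Moreover,*
$$\mathbb E[\hat D\mid X]-\tau=\sum_{a=0}^1(2a-1)\Big\{\Big(\frac{e_a}{\hat e_a}-1\Big)(q_a-\hat q_a)+\lambda\frac{e_a}{\hat e_a}\mathbb E\Big[\Big(\frac r{\hat r}-1\Big)(\tilde m_a-\hat{\tilde m}_a)\,\Big|\,X,A=a\Big]\Big\}.$$

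Write $B=\mathbb E\big|\mathbb E[\hat D\mid X]-\tau\big|$. It vanishes when $e_a$ and $r$ are known. It is $o_{\mathbb P}(n^{-1/2})$ under the product-rate conditions of Wu et al. when $\hat e_a$ and $\hat r$ are bounded away from zero.

## 6. Policy Learning with Finite-Sample Efficiency Bounds

### 6.1. Efficiency Bounds and Estimation of Rewards

For $\beta,m>0$, put $\omega_\beta(x)=\min(|x|,\beta x^2)$ and
$$d_\beta(\pi,\pi')=\mathbb E\big[|\pi-\pi'|\,\omega_\beta(D)\big],\qquad b_m(\pi,\pi')=\inf\{\delta>0:\ d_{1/(m\delta)}(\pi,\pi')\le\delta\}.$$
Each $d_\beta$ is a finite pseudometric, nondecreasing in $\beta$. Since $\omega_\beta(x)\le\beta^{p-1}|x|^p$,
$$b_m(\pi,\pi')\le m^{1/p-1}\|(\pi-\pi')D\|_p,\qquad 1\le p\le2.\tag{2}$$
By monotone convergence, $m\,b_m^2(\pi,\pi')$ increases to $\mathbb E[|\pi-\pi'|D^2]$ as $m\to\infty$. For two tied policies, this limit is the classical efficiency bound of their contrast. Thus $b_m$ is a finite-sample standard error that exists even when the classical bound is infinite.

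Let $K=\lceil\log_2n\rceil$. For $0\le k\le K$, define
$$\delta_k=\sup_{F\subset\Pi,\ |F|=2^{2^k}}\ \min_{\pi\ne\pi'\in F}b_{n/2^k}(\pi,\pi'),\tag{3}$$
with $\sup\emptyset=0$, and set
$$\varepsilon_n(P,\Pi)=\max_{k\le K}\delta_k,\qquad\Lambda_n(P,\Pi)=\sum_{k=0}^K\delta_k.$$

**Theorem 6.1 (Finite-Sample Efficiency Bound).** *For every $P$, $\Pi$ and $n$,*
$$\mathfrak M_n(P,\Pi)\ge\varepsilon_n(P,\Pi^*)/400.$$

See Appendix A for the proof. In particular, root-$n$ minimax regret is impossible near a neutral law unless the efficiency bounds of all contrasts are uniformly bounded.

Next we construct the estimator. It uses a working score $\hat D$ and a *pilot*, meaning bounded symmetric functions $\hat b_k(\pi,\pi')\ge0$ that stand in for $b_{n/2^k}$. Both are fixed or computed from independent data. For $\kappa\ge1$, call the pilot *$\kappa$-valid* if
$$\mathbb E\big[|\pi-\pi'|\,\omega_{2^k/(n\delta)}(\hat D)\big]\le\kappa\delta\quad\text{whenever }\delta>\hat b_k(\pi,\pi').\tag{4}$$
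The construction does not use $\kappa$.

**Step 1.** Define $\hat\delta_k$ by (3) with $\hat b_k$ in place of $b_{n/2^k}$. Let $\Pi_k\subset\Pi$ be a maximal set whose distinct members have $\hat b_k>\hat\delta_k$. Then $|\Pi_k|<2^{2^k}$, so $\Pi_0$ has one element.

**Step 2.** Fix a map from $\Pi$ to $\Pi_k$ that is the identity on $\Pi_k$ and sends every other policy to one within $\hat\delta_k$ in $\hat b_k$. Given $\pi$, set $\pi_{K+1}=\pi$ and let $\pi_k\in\Pi_k$ be the image of $\pi_{k+1}$.

**Step 3.** With $c_k=n\hat\delta_k/2^k$, put
$$\hat U(\pi)=\mathbb P_n[\pi_0\hat D]+\sum_{k=0}^{K-1}\mathbb P_n\big[(\pi_{k+1}-\pi_k)[\hat D]_{c_k}\big].\tag{5}$$
Let $\hat\pi\in\Pi_K$ maximize $\hat U$. It is also a maximizer over $\Pi$.

For a class with a single policy, (5) is the usual doubly robust estimator.

**Theorem 6.2 (Uniform Estimation Error).** *If the pilot is $\kappa$-valid, then, conditionally on $\hat D$ and the pilot,*
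$$\mathbb E\operatorname{Reg}(\hat\pi)\le\mathbb E\sup_{\pi,\pi'\in\Pi}\big|\hat U(\pi)-\hat U(\pi')-U(\pi)+U(\pi')\big|\le8\kappa\sum_{k=0}^K\hat\delta_k+B.$$

### 6.2. Learning the Optimal Policy

Combining the two theorems gives our main result. Proofs are in Appendix B.

**Theorem 6.3 (Minimax Regret).** *For every neutral law $P$, every class $\Pi$ and every $n$,*
$$\frac{\varepsilon_n}{400}\le\mathfrak M_n(P,\Pi)\le16\Lambda_n\le16\,\ell\,\varepsilon_n,$$
*where one may take*

*(a) $\ell=2+\log_2n$ for any class;*

*(b) $\ell=1+\log_2\log_2|\Pi|$ if $2\le|\Pi|<\infty$;*

*(c) $\ell=3+\log_2\{V\log_2(30\,\mathbb E|D|/\varepsilon_n)\}$ if $\Pi$ has VC dimension $V\ge1$ and $\varepsilon_n>0$.*

The bounds match up to a constant whenever $\delta_k$ decays geometrically on both sides of its peak. The proof also shows that, for any law and any VC class,
$$\Lambda_n\le C_p\|D\|_p\,(V/n)^{1-1/p},\qquad1<p\le2.\tag{6}$$
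The case $p=2$ recovers the familiar root-$n$ rate.

The same quantities govern the global problem.

**Proposition 6.4 (Bounded Outcomes).** *Fix any covariate law and any positive $e_a$ and $r$, where $r$ depends on $s$ at most through $1\{s>0\}$. Let $\mathcal B$ contain all laws with this design and $|S|,|Y|\le1$. Let $P\in\mathcal B$ make $S$ and $Y$ independent fair signs given $(X,A)$. Then*
$$\frac{\varepsilon_n(P,\Pi)}{400}\le\inf_{\hat\pi}\sup_{Q\in\mathcal B}\mathbb E_Q\operatorname{Reg}_Q(\hat\pi)\le32\Lambda_n(P,\Pi).$$

For a binary short-term outcome coded as $0/1$ or $\pm1$, the condition on $r$ is no restriction.

When the law is unknown, we use three independent folds of size $n$. The first fits the nuisance functions and the third computes (5). The second, with empirical measure $\mathbb P_n'$, gives the pilot
$$\hat b_k(\pi,\pi')=\inf\Big\{\delta>0:\ \mathbb P'_n\Big[|\pi-\pi'|\min\Big(1,\frac{2^k}{n\delta\hat r}\Big)\Big]+\eta\le\delta\Big\},\qquad\eta=\frac{20V\log(2n+1)}n.\tag{7}$$
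This pilot does not use the long-term outcome.

**Proposition 6.5 (Data-Driven Rule and Asymptotic Efficiency).** *Let $\Pi$ have VC dimension $V\ge1$, and let $P$ be any law with $|S|,|Y|\le1$. Suppose that $|\hat{\tilde m}_a|\le1$ and $|\hat q_a|\le1+\lambda$, and that for some $c>0$,*
$$e_a,\hat e_a\ge c,\qquad cr\le\hat r\le1,\qquad\operatorname{Var}(Y\mid X,A,S,R=1)\ge c.$$

*(a) For a constant $C$ depending only on $c$ and $\lambda$,*
$$\mathbb E\operatorname{Reg}(\hat\pi)\le C\{\Lambda_n(P,\Pi)+V\log^2(2n)/n\}+\mathbb EB.$$

*(b) Fix $P$ and $\Pi$. If $\mathbb ED^2<\infty$, $\|\hat D-D\|_2=o_{\mathbb P}(1)$ and $B=o_{\mathbb P}(n^{-1/2})$, then for each $\pi\in\Pi$,*
$$\hat U(\pi)=\mathbb P_n[\pi D]+o_{\mathbb P}(n^{-1/2}).$$

By (b), rotating the folds and averaging gives an asymptotically normal estimator that attains the efficiency bound for the whole sample. The clipping therefore costs nothing asymptotically.

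### 6.3. Necessity of the Logarithmic Factor

One might hope to remove $\ell$ by using a finer summary of the distances $b_m$, such as the Gaussian width or a generic chaining functional. This is impossible, even in a randomized trial with complete follow-up.

**Theorem 6.6 (Separation).** *For every sufficiently large integer $L$, there are a neutral law with $e_a=1/2$, $r=1$ and $|D|=1$, a sample size $n$, and finite classes $\Pi^{\rm I}=\{\pi^{\rm I}_w\}$ and $\Pi^{\rm II}=\{\pi_w^{\rm II}\}$ with a common index set, such that:*

*(a) $\frac18\le b_m(\pi^{\rm II}_w,\pi^{\rm II}_{w'})/b_m(\pi^{\rm I}_w,\pi^{\rm I}_{w'})\le4$ for all $m>0$ and $w\ne w'$;*

*(b) $\mathfrak M_n(P,\Pi^{\rm I})\ge cL\,\mathfrak M_n(P,\Pi^{\rm II})$ for a universal $c>0$;*

*(c) $\log n$ and $\log\log|\Pi^{\rm I}|$ are both of order $L\log L$.*

Consider any complexity measure that changes by a bounded factor when the $b_m$ do. By Theorem 6.6, it can misjudge the minimax regret by a factor of order $\ell/\log\ell$, for $\ell$ as in Theorem 6.3(a) or (b). The good rule for $\Pi^{\rm II}$ uses quadratic statistics to identify parts of the class that carry no signal. See Appendix C.

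## 7. Examples

**Monotone policies with vanishing follow-up.** Let $X$ be uniform on $[0,1]^d$ with $d\ge2$, let $e_a=1/2$, and let $r=x_1^\gamma$ with $\gamma>1$. Let $\Pi$ contain all coordinatewise nondecreasing policies. For the law $P$ of Proposition 6.4, $\mathbb ED^2=\infty$ and
$$\mathbb E[\omega_\beta(D)\mid X]\asymp\min(1,\beta/r).$$
This weight defines a product measure of total mass $\asymp\min(1,\beta)^{1/\gamma}$. An increasing transformation of $x_1$ makes the measure uniform and preserves $\Pi$.

Under the uniform law, the logarithm of the $L_1$ packing number of $\Pi$ at small scales $s$ is of order $s^{1-d}$ (Dudley, 1999, Section 8.3). The best $d_\beta$-separation of $2^p$ policies is therefore of order $\min(1,\beta)^{1/\gamma}p^{-1/(d-1)}$. Substituting $\beta=p/(n\delta)$ gives
$$\delta_k\asymp\min\Big\{p^{-1/(d-1)},\ \big(p^{1-\gamma/(d-1)}/n\big)^{1/(\gamma+1)}\Big\},\qquad p=2^k.$$
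If $\gamma\ne d-1$, the sum and the maximum have the same order. The global minimax regret is then of exact order
$$n^{-1/\max(d,\gamma+1)}.$$
For $1<\gamma<d-1$, the rate does not depend on the missingness, although the efficiency bound is infinite.

**Failure without clipping.** Take $\lambda=1/2$, $e_a=1/2$, $S=0$, and let $Y$ be a fair sign. Let $G_0$ have probability $1/2$ and follow-up rate $1$. Let the remaining groups $G_1,\dots,G_n$ each have probability $1/(2n)$ and follow-up rate $1/n$. The class $\Pi=\{1_{G_j}\}$ has VC dimension one, and every contrast has efficiency bound one. By (2), $\delta_0\le n^{-1/2}$ and $\delta_k\le1/n$ for $k\ge1$. Hence $\mathfrak M_n=O(n^{-1/2})$.

Now let $dQ/dP=1+1_{G_0}D/2$. Treating $G_0$ gains $1/4$, and every other policy gains zero. With probability tending to $e^{-1/2}/4$, exactly one unit outside $G_0$ is followed up and its score is $+n$. Its group then has estimated gain one. So the unclipped rule of Wu et al. has regret bounded away from zero along this sequence of problems, even with the true nuisance functions.

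## 8. Conclusion

Truncated efficiency bounds determine the minimax regret for every policy class under positivity alone, up to a factor that pairwise information can barely reduce. Three limitations remain. The fully data-driven pilot requires the conditions of Proposition 6.5. We prove no lower bound for the nuisance term $B$. We also make no claim of computational efficiency, since the sets $\Pi_k$ can be exponentially large.

## A. Proofs of Lemma 5.2 and Theorem 6.1

**Proof of Lemma 5.2.** Assumption 5.1 gives $q_a=\mathbb E[S(a)+\lambda Y(a)\mid X]$, so $\tau=q_1-q_0$. Taking expectations over $R$ and $A$ cancels the inverse weights, so each summand of (1) is integrable. The last two have conditional mean zero given $X$.

Up to the sign $2a-1$, the part of $\hat D$ belonging to arm $a$ has conditional mean
$$\hat q_a+\frac{e_a}{\hat e_a}\Big\{q_a-\hat q_a+\lambda\mathbb E\big[(r/\hat r-1)(\tilde m_a-\hat{\tilde m}_a)\mid X,A=a\big]\Big\}.$$
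Subtract $q_a$ and take the difference of the two arms. ∎

Every $Q\in\mathcal N(P)$ arises from potential outcomes satisfying Assumption 5.1. To construct them, draw $(S(a),Y(a))$ from the observed conditional laws independently of $A$ given $X$, and then draw $R$ given $(X,A,S)$. Integrability follows from inverse weighting and $dQ/dP\le2$.

Since $Q$ and $P$ share $e_a$ and $r$, Lemma 5.2 shows that the score $D$ *of $P$* satisfies
$$U_Q(\pi)=\mathbb E_Q[\pi D].\tag{8}$$

We also use a testing bound. Suppose that laws $Q_1,\dots,Q_N$ satisfy $\int(dQ_i/dQ_0)^2dQ_0\le H$, and that the events $E_i$ are disjoint. Two applications of Cauchy–Schwarz give
$$\frac1N\sum_iQ_i(E_i)\le\frac1N\sum_i\sqrt{H\,Q_0(E_i)}\le\sqrt{H/N}.\tag{9}$$

**Proof of Theorem 6.1.** Fix $0<\delta<\varepsilon_n(P,\Pi^*)$. For some $p=2^k$, there is a set $F\subset\Pi^*$ of $2^p$ policies with pairwise $d_\beta>\delta$, where $\beta=p/(n\delta)$.

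*A local packing.* Let $M(s)$ be the largest size of a subset of $F$ with pairwise distances exceeding $s$. Then $M(\delta)=2^p$, and $M(s)=1$ for large $s$. Since $\sum_{j\ge0}2^{-j-1}=1$, some $j\ge0$ satisfies
$$M(\Delta)\ge2^{p2^{-j-1}}M(2\Delta),\qquad\Delta=2^j\delta.$$
The closed balls of radius $2\Delta$ around a largest $2\Delta$-packing cover $F$. One of them therefore contains a set $F'$ with pairwise distances in $(\Delta,4\Delta]$ and size $N\ge2^{p2^{-j-1}}$. In particular, $N\ge2$.

*A perturbation that preserves the design.* Let $\mathcal F_0,\dots,\mathcal F_4$ be generated by
$$X,\quad(X,A),\quad(X,A,S),\quad(X,A,S,R),\quad Z.$$
Write $\nabla_0f=\mathbb E[f\mid\mathcal F_0]$ and $\nabla_if=\mathbb E[f\mid\mathcal F_i]-\mathbb E[f\mid\mathcal F_{i-1}]$. The summands of (1) are $\nabla_0D$, $\nabla_2D$ and $\nabla_4D$, while $\nabla_1D=\nabla_3D=0$.

Put $\psi=[\beta D]_1$ and $g=(\nabla_0+\nabla_2+\nabla_4)\psi$, so that $|g|\le5$. Martingale differences are orthogonal given $X$, and $\psi D=\omega_\beta(D)$. Therefore
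$$\mathbb E[gD\mid X]=\mathbb E[\omega_\beta(D)\mid X],\qquad\mathbb E[g^2\mid X]\le\mathbb E[\psi^2\mid X]\le\beta\,\mathbb E[\omega_\beta(D)\mid X].\tag{10}$$
Set $t=2^{-j}/21$. For $\pi\in F'$, define
$$a_\pi=1+t(2\pi-1)g,\qquad C_\pi=\mathbb Ea_\pi,\qquad dQ_\pi=(a_\pi/C_\pi)\,dP.$$
Both $a_\pi$ and $C_\pi$ lie in $[2/3,4/3]$. Since $\nabla_1a_\pi=\nabla_3a_\pi=0$, the laws of $A$ given $X$ and of $R$ given $(X,A,S)$ are unchanged. Hence $Q_\pi\in\mathcal N(P)$.

*Regret under the perturbation.* For binary policies, $(\pi-\pi')(2\pi-1)=|\pi-\pi'|$. By (8), (10) and $\pi\in\Pi^*$, every $\pi'\in\Pi$ satisfies
$$\operatorname{Reg}_{Q_\pi}(\pi')\ge\frac{U(\pi)-U(\pi')+t\,d_\beta(\pi,\pi')}{C_\pi}\ge\tfrac34t\,d_\beta(\pi,\pi').\tag{11}$$

*Testing.* Fix $\pi^\circ\in F'$. For $\pi\in F'$, bounding a variance by a second moment gives
$$\chi^2(Q_\pi\|Q_{\pi^\circ})\le\frac{C_{\pi^\circ}}{C_\pi^2}\,\mathbb E\frac{(a_\pi-a_{\pi^\circ})^2}{a_{\pi^\circ}}\le18t^2\beta\,d_\beta(\pi,\pi^\circ).$$
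Thus $n\chi^2\le\frac{72}{441}p2^{-j}\le\frac12\log N$, and (9) applies to the $n$-fold laws with $H=\sqrt N$.

The events $\{d_\beta(\hat\pi,\pi)\le\Delta/2\}$, for $\pi\in F'$, are disjoint. Their average probability under the respective laws is at most $N^{-1/4}\le2^{-1/4}$. By (11), the average regret is at least
$$(1-2^{-1/4})\cdot\frac34\cdot\frac{t\Delta}2=(1-2^{-1/4})\frac{\delta}{56}>\frac\delta{400}.$$
Let $\delta$ increase to $\varepsilon_n(P,\Pi^*)$. ∎

## B. Proofs of Theorems 6.2–6.3 and Propositions 6.4–6.5

**Proof of Theorem 6.2.** Write $f_k=\pi_{k+1}-\pi_k$, and let $\delta$ decrease to $\hat\delta_k$ in (4). If $\hat\delta_k=0$, then $f_k\hat D=0$ almost surely and this level contributes no error. Otherwise,
$$\mathbb E[|f_k|\,\omega_{1/c_k}(\hat D)]\le\kappa\hat\delta_k.$$
Since $|x-[x]_c|\le\omega_{1/c}(x)$ and $[x]_c^2\le c\,\omega_{1/c}(x)$,
$$\mathbb E\big|f_k(\hat D-[\hat D]_{c_k})\big|\le\kappa\hat\delta_k,\qquad\mathbb E\big(f_k[\hat D]_{c_k}\big)^2\le\kappa c_k\hat\delta_k.\tag{12}$$

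For $M$ functions bounded by $c$ with second moments at most $v$, Bernstein's maximal inequality states that
$$\mathbb E\max_f|(\mathbb P_n-\mathbb E)f|\le\sqrt{2v\log(2M)/n}+c\log(2M)/(3n)$$
(Boucheron et al., 2013, Corollary 2.6 and Theorem 2.10).

For $k<K$, the link $f_k$ is determined by $\pi_{k+1}\in\Pi_{k+1}$, so $\log(2M)\le3\cdot2^k\log2$. The expected largest error at level $k$, including the clipping bias, is thus at most
$$\big(\sqrt{6\kappa\log2}+\log2+\kappa\big)\hat\delta_k\le4\kappa\hat\delta_k.$$

For the omitted last link, use $|x|\le\omega_{1/c}(x)+c/4$ and $c_K\le\hat\delta_K$ to get
$$\mathbb E|f_K\hat D|\le(\kappa+\tfrac14)\hat\delta_K.\tag{13}$$

The root term of (5) cancels in every contrast. Summing over the two chains bounds the error relative to $\mathbb E[(\pi-\pi')\hat D]$ by $8\kappa\sum_k\hat\delta_k$. This target differs from $U(\pi)-U(\pi')$ by at most $B$. The regret bound follows because $\hat\pi$ maximizes $\hat U$. ∎

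**Proof of Theorem 6.3.** The lower bound is Theorem 6.1. For the upper bound, take $\hat D=D$ and $\hat b_k=b_{n/2^k}$, both computed at $P$. Under every $Q\in\mathcal N(P)$, this pilot is $2$-valid and $B=0$. Theorem 6.2 gives $16\Lambda_n$. Parts (a) and (b) follow by counting the nonzero $\delta_k$.

For (c), we use Haussler's (1995) bound: under any probability measure, an $s$-separated subset of $\Pi$ in $L_1$ has at most $e(V+1)(2e/s)^V\le(30/s)^V$ members. Apply it to the measure proportional to $|D|^pdP$. With (2), this yields
$$\delta_k\le\|D\|_p\,(2^k/n)^{1-1/p}\big(30\cdot2^{-2^k/V}\big)^{1/p},\qquad1\le p\le2.\tag{14}$$
Summing over $k$ proves (6).

Now take $p=1$, and let $k_0$ be the least integer with $2^{k_0}\ge V\log_2(30\,\mathbb E|D|/\varepsilon_n)$. Since $\varepsilon_n\le\mathbb E|D|$, we get $\delta_{k_0+i}\le30^{1-2^i}\varepsilon_n$ for $i\ge0$. Hence $\Lambda_n\le(k_0+2)\varepsilon_n$. ∎

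**Proof of Proposition 6.4.** Here $P$ is neutral and $D=(2A-1)(S+\lambda RY/r)/e_A$. This score is symmetric given $X$, so $\nabla_0\psi=0$ in Appendix A. The laws $Q_\pi$ therefore keep the covariate distribution and belong to $\mathcal B$. This proves the lower bound.

Under any $Q\in\mathcal B$, the score $D$ is unbiased and $|D|\le\bar D=(1+\lambda R/r)/e_A$. The law of $(X,A,1\{S>0\},R)$ under $Q$ is at most twice its law under $P$. Under $P$, we have $|D|=\bar D$ with conditional probability at least $1/2$ given these variables. Thus
$$\mathbb E_Q[\omega_\beta(D)\mid X]\le4\,\mathbb E_P[\omega_\beta(D)\mid X].$$
Apply Theorem 6.2 with $\kappa=4$. ∎

**Proof of Proposition 6.5.** Condition on the first fold. Constants depend only on $c$ and $\lambda$.

*Proof of (a).* We first show that
$$\mathbb E[\omega_\beta(\hat D)\mid X,A,S]\le C\min(1,\beta/\hat r)\le C'\,\mathbb E[\omega_\beta(D)\mid X,A,S].\tag{15}$$
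The first inequality follows from $|\hat D|\le C(1+R/\hat r)$ and $cr\le\hat r\le1$.

For the second, take independent copies $Y,Y'$ given $(X,A,S,R=1)$. Since $\mathbb E(Y-Y')^2\ge2c$ and $|Y-Y'|\le2$, we have $|Y-Y'|\ge\sqrt c$ with probability at least $c/4$. By (1), it follows that $|D|\ge\lambda\sqrt c/(2r)$ with conditional probability at least $c/8$. Hence $\mathbb E[\omega_\beta(D)\mid X,A,S]$ is at least a constant times
$$r\,\omega_\beta(1/r)=\min(1,\beta/r)\ge c\min(1,\beta/\hat r).$$

Next, the sets $G=\{\pi\ne\pi',\ \hat r\le u\}$, indexed by $\pi,\pi'$ and $u$, have at most $T=(2n+1)^{2V+1}$ traces on $2n$ points. The relative VC inequalities (Boucheron et al., 2005, Theorem 5.1) state that, with probability at least $1-8Te^{-n\eta/4}\ge1-1/n$, all these sets satisfy
$$P(G)-\mathbb P_n'(G)\le\sqrt{\eta P(G)},\qquad\mathbb P_n'(G)-P(G)\le\sqrt{\eta\,\mathbb P_n'(G)}.$$
On this event, $P(G)\le2\mathbb P'_n(G)+\eta$ and $\mathbb P'_n(G)\le2P(G)+\eta$. Because
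$$\min(1,\beta/\hat r)=\int_0^11\{\hat r\le\beta/u\}\,du,$$
the same two inequalities hold for the means of all functions $|\pi-\pi'|\min(1,\beta/\hat r)$.

By (15), the pilot (7) is therefore $C$-valid. Also, the left side of the inequality in (7) is at most $C\,d_{2^k/(n\delta)}(\pi,\pi')+2\eta$. With $b=b_{n/2^k}(\pi,\pi')$, this is at most $C(b+\eta)+2\eta$ whenever $\delta\ge b+\eta$. Hence $\hat b_k\le(C+2)(b+\eta)$, and
$$\hat\delta_k\le C''(\delta_k+\eta).\tag{16}$$
Apply Theorem 6.2 on this event, and use $\operatorname{Reg}\le2(1+\lambda)$ on its complement.

*Proof of (b).* Condition also on the second fold, and work on the same event. By (12) and (13),
$$\mathbb E\big|\hat U(\pi)-\mathbb P_n[\pi\hat D]\big|\le\sum_{k<K}\min\Big\{C\hat\delta_k,\ \mathbb E\big[|\hat D|1\{|\hat D|>c_k\}\big]\Big\}+C\hat\delta_K.$$
By (14) and (16), $\sqrt n\,\hat\delta_k\le C(u_k+\sqrt n\,\eta)$ for a fixed summable sequence $u_k$. Since $K\sqrt n\,\eta\to0$, the terms with $k>k_0$ contribute at most $C\sum_{k>k_0}u_k+o(1)$ after multiplication by $\sqrt n$.

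Fix $k\le k_0$ and $\zeta>0$. Either $\sqrt n\,\hat\delta_k\le\zeta$, or $\sqrt n$ times the $k$th term is at most
$$2^k\zeta^{-1}\,\mathbb E\big[\hat D^21\{|\hat D|>\zeta2^{-k}\sqrt n\}\big]=o_{\mathbb P}(1),$$
because $\hat D\to D$ in $L_2$. Letting $\zeta\to0$ and $k_0\to\infty$ gives $\hat U(\pi)=\mathbb P_n[\pi\hat D]+o_{\mathbb P}(n^{-1/2})$.

Finally, $\mathbb P_n[\pi(\hat D-D)]$ has conditional mean at most $B$ in absolute value and conditional variance at most $\|\hat D-D\|_2^2/n$. ∎

## C. Proof of Theorem 6.6

Constants in this section are universal, and $L$ is large.

**Construction.** Put $h_k=16L^{5k+2}$ for $0\le k\le L$, and define
$$\bar h=\Big(\sum_{k=1}^Lh_k^{-1}\Big)^{-1},\quad p_k=\bar h/h_k,\quad N_k=2^{h_k/16},\quad n=3h_L^4,\quad\rho=\sqrt{\bar h/n}.$$
Then $h_1/2\le\bar h\le h_1$ and $\log n=o(h_0)$.

The Varshamov–Gilbert bound gives $2^{m/8}$ sign vectors of length $m\ge8$ at pairwise Hamming distance at least $m/8$ (Tsybakov, 2009, Lemma 2.9). Take $m=h_k/2$ and append to each vector its negative. This yields a set $\mathcal C_k$ of $N_k$ sign vectors of length $h_k$, each summing to zero, at pairwise distance at least $h_k/8$.

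The index set is $\mathcal C_1\times\dots\times\mathcal C_L$. We call its elements $w$ *paths* and their prefixes *nodes*. Part (c) follows from these definitions.

The feature $X$ consists of the following independent variables:

- a level $J\in\{1,\dots,L\}$ with $P(J=k)=p_k$;
- a fair sign $z_v$ for each nonempty prefix $v$;
- a uniform index $\xi_v\in\{1,\dots,h_k\}$ for each prefix $v$ of length $k-1$, where $1\le k\le L$.

Let $e_a=1/2$, $r=1$ and $S=0$, and let $2\lambda Y$ be an independent fair sign. Then $D$ is a fair sign independent of $(X,A)$. On $\{J=k\}$, define
$$2\pi_w^{\rm I}-1=z_{w_{\le k}},\qquad2\pi_w^{\rm II}-1=w_k(\xi_{w_{<k}}).$$

**Proof of (a).** If two policies disagree with probability $s$, then $b_m=\min(s,\sqrt{s/m})$. Suppose two paths first differ at level $k$. Since $\sum_{j\ge k}p_j\le2p_k$, their disagreement probability lies in $[p_k/2,p_k]$ for $\Pi^{\rm I}$ and in $[p_k/8,2p_k]$ for $\Pi^{\rm II}$. This proves (a).

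**Lower bound for $\Pi^{\rm I}$.** Let $\alpha_k=\rho/(8p_k)\le1/2$ and
$$dQ_w/dP=1+\alpha_Jz_{w_{\le J}}D.$$
Then $Q_w\in\mathcal N(P)$. If $w$ and $w'$ share exactly $j$ initial entries, then $U_{Q_w}(\pi^{\rm I}_{w'})=j\rho/16$. Choosing the wrong first entry therefore costs $L\rho/16$.

For such $w,w'$, the product of the two $n$-sample likelihood ratios has expectation
$$\Big(1+\sum_{k\le j}p_k\alpha_k^2\Big)^n\le\exp\Big(\sum_{k\le j}h_k/64\Big)\le(N_1\cdots N_j)^{1/2}.$$
Mix uniformly over all paths with a given first entry. The likelihood ratio of this mixture has second moment at most
$$\sum_{j=1}^L\frac{(N_1\cdots N_j)^{1/2}}{N_2\cdots N_j}\le2\sqrt{N_1}.$$
By (9), any rule finds the first entry with average probability at most $\sqrt2N_1^{-1/4}\le1/2$. Hence
$$\mathfrak M_n(P,\Pi^{\rm I})\ge L\rho/32.$$

**Upper bound for $\Pi^{\rm II}$.** Fix $Q\in\mathcal N(P)$. For a node $v$ of length $k-1$, let $\iota_v\in\mathbb R^{h_k}$ be the indicator vector of $\xi_v$. Put
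$$\phi_v=1\{J=k\}\sqrt{h_k/p_k}\,(\iota_v-\mathbf 1/h_k),\qquad\theta_v=\mathbb E_Q[D\phi_v].$$
Under $P$, the matrix $\mathbb E[\phi_v\phi_v^\top]$ is an orthogonal projection, and features of different nodes are orthogonal. Bessel's inequality, applied to $D\,dQ/dP$, gives
$$\sum_v\|\theta_v\|^2\le4.\tag{17}$$
Since each codeword sums to zero, (8) gives
$$2U_Q(\pi_w^{\rm II})=\mathbb E_QD+\sum_{k=1}^L\sqrt{p_k/h_k}\,\langle w_k,\theta_{w_{<k}}\rangle.\tag{18}$$
The $k$th summand has absolute value at most $\sqrt{p_k}\,\|\theta_{w_{<k}}\|$.

*Screening.* Split the sample into three equal folds. Let $\theta_v'$ and $\theta_v''$ be the averages of $D\phi_v$ on the first two. Select $v$ if
$$\langle\theta_v',\theta_v''\rangle>t_k:=h_k/(nL^2).$$
For a unit vector $u$, the variable $\langle u,D\phi_v\rangle$ is bounded by $h_L$ and has second moment at most $2$ under $Q$. For $x\le h_L^2$, Bernstein's inequality therefore gives
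$$|\langle u,\theta'_v-\theta_v\rangle|\le C\sqrt{x/n}$$
with probability at least $1-2e^{-x}$, and likewise for $\theta_v''$. We apply this in three ways:

1. to $\theta'_v$ over a $1/2$-net of the sphere with at most $5^{h_k}$ points, with $x=3h_k$, which gives $\|\theta_v'-\theta_v\|\le C\sqrt{h_k/n}$;
2. to $\theta'_v$ in the direction of $\theta_v$, with $x=2h_{k-1}$;
3. conditionally on the first fold, to $\theta''_v$ in the direction of $\theta_v'$, with $x=2h_{k-1}$.

There are at most $e^{h_{k-1}}$ nodes of length $k-1$. So, with probability at least $1-6Le^{-h_0}\ge1-1/n$, every node satisfies
$$\big|\langle\theta_v',\theta_v''\rangle-\|\theta_v\|^2\big|\le C\sqrt{h_{k-1}/n}\,\big(\|\theta_v\|+\sqrt{h_k/n}\big)\le\tfrac14\|\theta_v\|^2+\tfrac12t_k.$$
The last step uses $h_{k-1}/h_k=L^{-5}$.

On this event, an unselected node has $\|\theta_v\|^2\le2t_k$, so its summand in (18) is at most $\sqrt2\rho/L$ in absolute value. A selected node has $\|\theta_v\|^2\ge2t_k/5\ge4/n$. By (17), at most $n$ nodes are selected.

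*Estimation.* Let $j(w)$ be the largest $k$ for which $w_{<k}$ is selected, or zero if there is none. Choose $w$ to maximize the third-fold average of
$$1\{J\le j(w)\}(2\pi_w^{\rm II}-1)D.$$
Its conditional mean is the sum of the first $j(w)$ summands in (18). The omitted summands total at most $\sqrt2\rho$ in absolute value.

The part with $J<j(w)$ is determined by a selected node, so it ranges over at most $n$ functions bounded by one. The part with $J=j(w)=k$ ranges over at most $nN_k$ functions, each bounded by one with second moment at most $2p_k$. By Bernstein's inequality and a union bound, with conditional probability at least $1-1/n$ all estimation errors are at most
$$C\Big(\sqrt{\frac{\log n}n}+\max_k\Big\{\sqrt{\frac{p_kh_k}n}+\frac{h_k}n\Big\}\Big)\le C'\rho.$$
The regret is thus at most $C''\rho$ with probability at least $1-2/n$, and it never exceeds one. Hence $\mathfrak M_n(P,\Pi^{\rm II})\le C\rho$. Together with the lower bound for $\Pi^{\rm I}$, this proves (b). ∎
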